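# Tight Lower Bounds for Learning LTL$_f$ Formulae from Short Summaries of Long Random Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based approaches to learning LTL$_f$ formulae, such as `GLTLf` (Luo et al. 2022), replace enumeration by the training of a network whose size is independent of the trace length. We bound what this can save in the worst case over targets. The target has at most $k$ distinct non-atomic sub-formulae. The traces are random, as in the `GLTLf` benchmark, with lengths up to $n=\lceil k^c\rceil$ for any fixed $c>1$.

We prove that a learner that extracts $o(n/\log^3 n)$ bits in total from each trace needs $k^{(1-o(1))k}$ traces to reach 51% accuracy, even without noise. Enumeration attains this exponent with one bit per trace, while $O(k\log k)$ traces suffice if they are read in full. The bound covers `GLTLf` with any polynomial width, precision, number of epochs and number of candidates, once $c$ is large enough. We obtain the same sharp exponent for statistical queries, and a memory bound for one-pass learners that is tight up to logarithmic factors.

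## Introduction

We study how much faster than by enumeration a formula of *linear temporal logic on finite traces* (LTL$_f$) can be learned. Luo et al. (2022) showed that a homogeneous graph neural network (GNN) can evaluate a formula with one coordinate per sub-formula. Their approach, `GLTLf`, trains such a network and then interprets its parameters. For a target with $k$ sub-formulae, it optimizes $O(k^2)$ parameters instead of searching about $k^k$ formulae.

Their theorem guarantees that good parameters exist. It leaves open whether a better objective, optimizer or interpreter could always find them. The usual obstacle to gradient methods, the hardness of parity functions, does not settle this. It gives only $2^{\Omega(k)}$, and it applies to statistical queries, which stochastic gradient descent can outperform (Abbe et al. 2021).

In this paper, we use a different feature of the approach. Since the network shares its parameters across positions, the gradient on a long trace is a short summary of that trace. We show in Theorem 2 that no learner limited to short summaries improves the exponent of enumeration. The learner may revisit the traces in any adaptive order, with unlimited memory and computation. Theorems 3 and 4 treat statistical queries and one-pass learners. No complexity assumption is used.

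The link to LTL$_f$ is Theorem 1. On a long random trace, a few extra sub-formulae turn a circuit with logarithmically many inputs into a nearly uniform parity check of its whole truth table. We apply it to circuits that store $(1-o(1))k\log k$ secret bits and whose truth tables have few linear dependencies.

## Preliminaries

**Notation.** Logarithms have base 2 unless indicated. We fix $c>1$ and a noise rate $\delta\in[0,1/2)$, and put $n=\lceil k^c\rceil$. Throughout, $k$ is sufficiently large, and implied constants may depend on $c$ and $\delta$. We identify $f\colon\{0,1\}^m\to\{0,1\}$ with its truth table in $\mathbb F_2^M$, where $M=2^m$. The inner product over $\mathbb F_2$ is $\langle u,f\rangle$.

**Linear temporal logic.** Formulae are built from five propositions, $\top$ and $\bot$, using $\neg$, $\wedge$, $\mathsf X$ and $\mathsf U$ with the usual finite-trace semantics. We name three of the propositions $p,q,r$. A trace of length $\ell$ has positions $0,\dots,\ell-1$, and $\mathsf X\psi$ is false at the last one. The operators $\vee$, $\oplus$ and $\mathsf F$ are abbreviations.

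The *cost* of a formula is its number of distinct non-atomic sub-formulae, called $k_f$ by Luo et al. Each use of an abbreviation adds $O(1)$ to the cost. Let $\Phi_k$ be the set of formulae of cost at most $k$. Circuits use constants and the gates $\wedge,\neg$, and both kinds of gate are counted.

**Random traces.** Under $\mathcal D$, the length is uniform in $\{1,\dots,n\}$, and each proposition holds at each position independently with probability $1/3$. This is the trace generator of Luo et al. with $n$ in place of 20.

**Learning LTL$_f$ formulae.** An *example* for a target $\phi$ is a pair $(\pi,y)$ with $\pi\sim\mathcal D$. The label $y$ is $+1$ if $\pi\models\phi$ and $-1$ otherwise, and is then flipped with probability $\delta$. Examples are independent. The *accuracy* of a classifier is its probability of agreeing with $\phi$ under $\mathcal D$.

A learner *succeeds* if, for every $\phi\in\Phi_k$, it outputs a classifier of accuracy at least $0.51$ with probability at least $1/2$. The classifier need not be a formula. Learners may be randomized and are computationally unbounded.

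**Definition 1.** *We consider three kinds of learner.*

- *A **$b$-bit learner** accesses $T$ examples by asking questions adaptively. A question names one example and a Boolean function, and is answered by the value of that function on that example. At most $b$ questions concern any one example.*
- *A **statistical query learner** adaptively submits $Q$ functions from examples to $[-1,1]$. It receives the expectation of each, up to an adversarial error of at most $\tau$.*
- *A **one-pass learner** sees $T$ examples in turn and keeps $S$ bits of memory after each. Its random seed and the current index are free.*

## Related Work

**Learning temporal logic formulae.** Other gradient-based approaches include those of Walke et al. (2021) and Wan et al. (2024). The latter constrain the parameters so that they can be interpreted faithfully. Finding a smallest consistent formula is NP-hard in many settings (Fijalkow and Lagarde 2021; Mascle, Fijalkow, and Lagarde 2023; Bordais, Neider, and Roy 2024), but those reductions use specially built samples. Boolean formulae are hard to learn on uniform inputs under cryptographic assumptions (Kharitonov 1993).

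**Learning with restricted access to data.** The closest results concern parities of $k$ uniform bits. These require:

- $Q/\tau^2=2^{\Omega(k)}$ with statistical queries (Kearns 1998; Blum et al. 1994);
- $\Omega(k)$ bits per example, or exponentially many examples (Steinhardt, Valiant, and Wager 2016);
- $\Omega(k^2)$ bits of memory in one pass, or exponentially many examples (Raz 2016).

Such parities have formulae of cost $O(k)$ without $\mathsf U$. Our bounds exceed all three, and we show that no family without $\mathsf U$ can attain them. Garg, Raz, and Tal (2018) extended the memory bound to extractor matrices, and Theorem 4 uses their result. Giapitzakis et al. (2025) proved statistical query hardness for semiautomata over growing alphabets.

**Techniques.** Our markers form a skip list (Pugh 1990). The mixing estimate is the standard Fourier analysis of a walk on the hypercube (Diaconis 1988). We store tables by the method of Lupanov (1958) and obtain limited independence as in Alon, Babai, and Itai (1986). Hypercontractivity was used to bound the influence of a short message by Gavinsky et al. (2007). Shamir (2014) proved related bounds for detecting a biased coordinate.

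## Relationship between LTL$_f$ and Random Parities

We first count modulo two on most traces. We then exclude short traces, whose labels would reveal too much about the target.

### Counting Modulo Two

Define the *markers* $\mu_0=\top$, $\mu_1=\neg q$, and $\mu_{j+1}=\mu_j\wedge\mathsf X^jq$ for $j\ge1$. The *height* of a $\neg q$-position is one plus the length of the run of $q$-positions immediately after it. For $j\geq 1$, the marker $\mu_j$ holds exactly at the positions of height at least $j$.

We view a random trace as a prefix of an infinite random trace. In the infinite trace the successive heights are independent, and each is at least $j$ with probability $3^{1-j}$. Truncation can change only the last height in the prefix.

**Lemma 1.** *There is a formula $\gamma_1$ over $q$, of cost $O(\log^2n)$ and with $\Pr[\gamma_1]=1-o(1)$, that has the following property. For every $\psi$ there is a formula $\mathsf{par}(\psi)$, costing $O(\log^2 n)$ more than $\psi$, that holds on a trace satisfying $\gamma_1$ if and only if $\psi$ holds at an odd number of its positions.*

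*Proof.* Let $\mathsf{nx}_j(i)$ be the first $\mu_j$-position after $i$, or $\ell$ if there is none. Put
$$\mathsf S_j\psi=\mathsf X\big(\neg\mu_j\ \mathsf U\ (\mu_j\wedge\neg\mu_{j+1}\wedge\psi)\big).$$
This holds at $i$ exactly when $\mathsf{nx}_j(i)<\mathsf{nx}_{j+1}(i)$ and $\psi$ holds at $\mathsf{nx}_j(i)$. Let $B=\lceil4\log n\rceil$ and define
$$\psi_0=\psi,\qquad \psi_{j,0}=\bot,\qquad \psi_{j,h+1}=\psi_j\oplus\mathsf S_j\psi_{j,h},\qquad \psi_{j+1}=\psi_{j,B},$$
$$\mathsf{par}(\psi)=\psi_B,\qquad \gamma_1=\neg\mathsf F\mu_B\wedge\bigwedge_{j<B}\neg\mathsf F\,\mathsf S_j^B\top .$$
These definitions introduce $O(B^2)$ sub-formulae.

Assume $\gamma_1$. For $j<B$, the chain $i,\mathsf{nx}_j(i),\mathsf{nx}_j(\mathsf{nx}_j(i)),\dots$ has at most $B$ members below $\mathsf{nx}_{j+1}(i)$. The value of $\psi_{j+1}$ at $i$ is therefore the exclusive or of $\psi_j$ over all these members. By induction on $j$, the value of $\psi_j$ at $i$ is the parity of $\psi$ on $[i,\mathsf{nx}_j(i))$. Since $\mathsf{nx}_B(0)=\ell$, the formula $\psi_B$ is correct.

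At a given position, $\mu_B$ and $\mathsf S_0^B\top$ each hold with probability at most $3^{1-B}$. For $j\ge1$, the formula $\mathsf S_j^B\top$ requires the next $B-1$ $\mu_j$-positions of the infinite trace to have height exactly $j$. This has probability $(2/3)^{B-1}$. Hence
$$\Pr[\neg\gamma_1]\le n(B+1)(2/3)^{B-1}=o(1).\qquad\blacksquare$$

**Example 1.** *Let $q$ take the values $1,0,1,0,0,1,1,0$. Then $\mu_1$ holds at $1,3,4,7$, the marker $\mu_2$ holds at $1,4$, and $\mu_3$ holds at $4$. At position $1$, the formula $\psi_2$ combines the parities on $[1,3)$ and $[3,4)$. At position $0$, the formula $\psi_3$ combines those on $[0,1)$ and $[1,4)$.*

### Excluding Short Traces

**Lemma 2.** *For $1\le n_0\le n$ there is a formula $\gamma_2$ over $q$, of cost $O(\sqrt k)$, that fails on every trace shorter than $n_0$ and satisfies $\Pr[\neg\gamma_2]=O(n_0/n)$.*

*Proof.* Let $d=\lceil2c\rceil$, and let $A=3^a$ be the least power of 3 with $A^d\ge n_0$. Then $A^d=O(n_0)$ and $A=O(\sqrt k)$. Put $\nu_j=\mu_{1+j(a+2)}$ and define
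$$\rho_0=\nu_0,\qquad \mathsf R_j\psi=\mathsf X\big(\neg\nu_{j+1}\ \mathsf U\ (\neg\nu_{j+1}\wedge\rho_j\wedge\psi)\big),\qquad \rho_{j+1}=\nu_{j+1}\wedge\mathsf R_j^A\top .$$
Thus $\rho_{j+1}$ marks a $\nu_{j+1}$-position followed by at least $A$ $\rho_j$-positions before any further $\nu_{j+1}$-position. Let $\gamma_2=\mathsf F\rho_d$. Its cost is $O(dA+\log n)$.

We claim that a $\rho_j$-position is at distance at least $A^j$ from the next $\nu_j$-position, or from $\ell$ if there is none. This is clear for $j=0$. The interval following a $\rho_{j+1}$-position contains $A$ disjoint intervals of the previous level, which gives the inductive step. So $\gamma_2$ implies $\ell\ge A^d\ge n_0$.

For the probability, cut the infinite sequence of heights at the $\nu_j$-positions. The heights at the cuts and the stretches between consecutive cuts are all independent, and the stretches are identically distributed. Whether a $\nu_j$-position satisfies $\rho_j$ depends only on the stretch after it. Let $z_j$ be the probability that it does, so $z_0=1$.

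Now scan the $\nu_j$-positions after a $\nu_{j+1}$-position. Independently, each satisfies $\nu_{j+1}$ with probability $\theta=1/(9A)$, and $\rho_j\wedge\neg\nu_{j+1}$ with probability $(1-\theta)z_j$. If $z_j\ge1/2$, then
$$z_{j+1}=\Big(1-\frac{\theta}{\theta+(1-\theta)z_j}\Big)^A\ge1-\frac{A\theta}{z_j}\ge\frac12 .$$

Let $Y$ be the first $\nu_d$-position that comes after a $\rho_d$-position. The expected number of $\nu_d$-positions up to $Y$ is at most 3. Reaching each takes $(9A)^d$ heights on average, and a height has mean $3/2$. Two applications of Wald's identity give $\mathbb EY=O(n_0)$.

If $\ell>Y$, truncation changes no height before $Y$, so $\gamma_2$ holds. Therefore $\Pr[\neg\gamma_2]\le\Pr[\ell\le Y]\le\mathbb EY/n$. $\blacksquare$

### Converting Traces to Vectors

**Theorem 1.** *Let $m\geq1$ and $M=2^m\le n/\log^3n$. There are a formula $\gamma$ with $\Pr[\gamma]=1-o(1)$ and a map $v$ from traces to $\mathbb F_2^M$ such that:*

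1. *$\Pr[\pi\models\gamma\text{ and }v(\pi)=u]\le2^{1-M}$ for every $u\in\mathbb F_2^M$.*
2. *If $f\colon\{0,1\}^m\to\{0,1\}$ has a circuit with $K$ gates, then some formula $\phi_f$ of cost at most $K+O(\sqrt k)$ satisfies*
$$\pi\models\phi_f\iff\pi\models\gamma\ \text{ and }\ \langle v(\pi),f\rangle=1 .$$

*Proof.* Let $h=\lceil\log_3(2m)\rceil$, and for $1\le j\le m$ put
$$\xi_j=\bigoplus_{i=0}^{h-1}\mathsf X^{(j-1)h+i}p .$$
The *address* of a position is the vector of truth values of $\xi_1,\dots,\xi_m$ there. Let $v(\pi)_x$ be the number, modulo 2, of positions that have address $x$ and satisfy $r$.

Apply Lemma 2 with $n_0=3M(m+1)mh=o(n)$, and set
$$\gamma=\gamma_1\wedge\gamma_2,\qquad \phi_f=\gamma\wedge\mathsf{par}\big(r\wedge f(\xi_1,\dots,\xi_m)\big).$$
Each gate contributes at most one sub-formula. Lemmas 1 and 2 give item 2 and $\Pr[\gamma]=1-o(1)$.

For item 1, condition on a length and values of $q$ that satisfy $\gamma$. Then $\ell\ge n_0$, and the values of $p$ and $r$ keep their product distribution. The trace contains $3M(m+1)$ disjoint windows of length $mh$, and the addresses at their first positions are independent. Each of these addresses takes any given value with probability at least
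$$\big((1-3^{-h})/2\big)^m\ge 1/(2M).$$

For $D\subseteq\{0,1\}^m$, let $Z_D$ count the positions whose address lies in $D$. Averaging over $r$, and then counting only the first positions of the windows, gives
$$0\le\mathbb E(-1)^{\sum_{x\in D}v_x}=\mathbb E\,3^{-Z_D}\le\Big(1-\frac{|D|}{3M}\Big)^{3M(m+1)}\le(2M)^{-|D|}.$$
By Fourier inversion, the conditional probability of $v=u$ is at most
$$2^{-M}\sum_D(2M)^{-|D|}=2^{-M}\Big(1+\frac1{2M}\Big)^M\le2^{1-M}.\qquad\blacksquare$$

Intuitively, the formula pays for the circuit once but evaluates it at every position. A label is then one linear equation about the truth table, and that equation can be almost as long as the trace.

## Lower Bounds for Learning

### Constructing Target Formulae

Set
$$\lambda=\lfloor\log k\rfloor,\qquad \eta=\lambda-\lceil2\log\lambda\rceil,\qquad C=\Big\lfloor\frac k{\lambda^3}\Big(1-\frac{\log\lambda}\lambda\Big)\Big\rfloor,$$
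$$w=\lambda^2,\qquad G=\lambda\eta C,\qquad N=Gw .$$
Let $t$ be the largest even integer with $16Nt\le n/\log^3n$, and let $\Lambda=2t^G$. Since $c>1$, we have $t\to\infty$, and
$$N=k\log k-O(k\log\log k),\qquad t=\Theta\Big(\frac n{N\log^3n}\Big),\qquad\Lambda=2^{O(k)}.\tag{1}$$

Identify the field $\mathbb K$ of order $2^w$ linearly with $\mathbb F_2^w$. A *secret* is a tuple $s\in\mathbb K^G$, so there are $2^N$ secrets. We arrange its entries in a table with $\lambda\eta$ rows and $C$ columns. Define
$$f_s(g,j,i)=\text{bit } i\text{ of }(s_g)^j,$$
where $g$ is a row and a column, $0\le j<t$, $0\le i<w$, and $0^0=1$. The four indices are written in binary, and $f_s=0$ if any is out of range. The truth table has length $M\le16Nt$, so Theorem 1 applies. Write $\phi_s$ for $\phi_{f_s}$.

**Lemma 3.** *Every $\phi_s$ can be chosen in $\Phi_k$.*

*Proof.* Decode the row and the column into indicator bits, using $O(\lambda\eta+C)$ gates. Split the rows into $\lambda$ strips of $\eta$ rows. For every subset of every strip, compute whether the row lies outside that subset. Each subset needs one conjunction beyond a smaller subset, so this takes $O(\lambda2^\eta)=O(k/\lambda)$ gates.

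Fix a column and a bit position. As a function of the row, that bit of the table is the conjunction of $\lambda$ of these gates: in each strip, take the subset on which the bit is 0. Selecting the right column takes $O(1)$ more gates per column and bit position. Hence $s_g$ is computed with at most
$$Cw(\lambda+O(1))+O(k/\lambda)\le k-\frac{k\log\lambda}{\lambda}+O(k/\lambda)$$
gates. Square-and-multiply in $\mathbb K$, selection of bit $i$, and the range checks add $(\log k)^{O(1)}$ gates. Theorem 1 adds $O(\sqrt k)$. The total is at most $k$. $\blacksquare$

Let $\chi_s(\pi)=0$ if $\pi\not\models\gamma$. Otherwise let $\chi_s(\pi)\in\{\pm1\}$ be the noise-free label of $\pi$ under $\phi_s$.

**Lemma 4.** *For every function $h$ from traces to $[-1,1]$,*
$$\sum_s\big(\mathbb E[h\chi_s]\big)^2\le\Lambda\,(\mathbb E|h|)^{2-2/t}.$$
*The same holds for functions of a uniform $u\in\mathbb F_2^M$, with $(-1)^{\langle u,f_s\rangle}$ in place of $\chi_s$.*

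*Proof.* For uniform $u$ and $z\in\mathbb K$, put
$$\varepsilon_{g,z}=(-1)^{\sum_{j,i}u_{g,j,i}(z^j)_i},\qquad\text{so that}\qquad(-1)^{\langle u,f_s\rangle}=\prod_g\varepsilon_{g,s_g}.$$
By the Vandermonde determinant, any $t$ distinct vectors $(1,z,\dots,z^{t-1})$ are linearly independent over $\mathbb K$, and hence over $\mathbb F_2$. So for each $g$ the signs $\varepsilon_{g,z}$ are uniform and $t$-wise independent. Different indices $g$ use disjoint coordinates of $u$.

For real coefficients $a_s$, let $P=\sum_sa_s\prod_g\varepsilon_{g,s_g}$. Each term in the expansion of $P^t$ involves at most $t$ signs for each $g$. Thus $\mathbb EP^t$ is the same as if all signs were independent.

Bonami's inequality (see O'Donnell 2014, Theorem 9.21) states that a polynomial $P$ of degree at most $G$ in independent uniform signs satisfies $\|P\|_t\le(t-1)^{G/2}\|P\|_2$ for $t\geq2$. As $t$ is even, we obtain $\|P\|_t\le t^{G/2}\|a\|_2$. By Theorem 1, it follows that under $\mathcal D$
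$$\Big\|\sum_sa_s\chi_s\Big\|_t\le2^{1/t}t^{G/2}\|a\|_2\le\sqrt\Lambda\,\|a\|_2 .$$

Take $a_s=\mathbb E[h\chi_s]$. Hölder's inequality and $|h|\le1$ give
$$\|a\|_2^2=\mathbb E\Big[h\sum_sa_s\chi_s\Big]\le(\mathbb E|h|)^{1-1/t}\sqrt\Lambda\,\|a\|_2 .$$
This proves the first claim. The same step applied to $P$ proves the second. $\blacksquare$

**Property 1.** *A classifier has accuracy at least $0.51$ for at most $10^4\Lambda$ of the targets $\phi_s$.*

Indeed, such a classifier $H$ has $\mathbb E[H\chi_s]\ge0.02-\Pr[\neg\gamma]\ge0.01$, and Lemma 4 applies.

Let $\mathcal P_s$ be the distribution of an example for $\phi_s$. We compare it with a distribution $\mathcal P_0$ that does not depend on $s$. Under $\mathcal P_0$ the trace follows $\mathcal D$. The label is uniform if $\pi\models\gamma$, and otherwise it is $-1$, flipped with probability $\delta$. Then
$$\mathcal P_s(\pi,y)=\mathcal P_0(\pi,y)\big(1+(1-2\delta)\,y\chi_s(\pi)\big).\tag{2}$$
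We write $\mathbb E_0$ for expectation when all examples follow $\mathcal P_0$.

### Learning from Short Summaries

**Theorem 2.** *A successful $b$-bit learner uses $T$ examples, where*
$$\log T\ge\Big(1-O\Big(\frac{\log\log k}{\log k}+\frac{b\log^3n}{n}\Big)\Big)\,k\log k .$$
*In particular, $T\ge k^{(1-o(1))k}$ whenever $b=o(n/\log^3n)$.*

*Proof.* Fix a random seed for which the success probability, averaged over uniform $s$, is at least $1/2$. The learner is now a decision tree. The tuples of examples that reach a given leaf form a product $A_1\times\dots\times A_T$, where $A_i$ consists of the examples consistent with the answers about example $i$. At a leaf of positive probability, put
$$\alpha_i=\mathcal P_0(A_i),\qquad\beta_i(s)=(1-2\delta)\,\mathbb E_0[\,y\chi_s(\pi)\mid(\pi,y)\in A_i\,].$$
By (2), the probability of this leaf under $\mathcal P_s$ is its probability under $\mathcal P_0$ multiplied by
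$$L_s=\prod_i(1+\beta_i(s)).$$
We regard these quantities as functions of the random leaf, and let $V_s=\mathbb E_0\sum_i\beta_i(s)^2$.

*Upper bound on the average of $V_s$.* For $\pi\models\gamma$, let
$$h(\pi)=\tfrac12\big(\mathbf 1_{A_i}(\pi,1)-\mathbf 1_{A_i}(\pi,-1)\big),$$
and let $h=0$ elsewhere. Then $\mathbb E|h|\le\alpha_i$ and $\beta_i(s)=(1-2\delta)\mathbb E[h\chi_s]/\alpha_i$. Lemma 4 gives $\sum_s\beta_i(s)^2\le\Lambda\alpha_i^{-2/t}$.

Fix all examples except the $i$th. The learner then partitions the possible values of example $i$ into at most $2^b$ cells, and $A_i$ is the cell containing the actual value. Each cell of positive probability contributes 1 to the conditional expectation of $1/\alpha_i$. Hence $\mathbb E_0[1/\alpha_i]\le2^b$. By Jensen's inequality,
$$2^{-N}\sum_sV_s\le T\Lambda\,2^{2b/t-N}.\tag{3}$$

*Lower bound on the average of $V_s$.* Given the leaf, the examples are independent. So for $i\ne j$,
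$$\mathbb E_0[\beta_i(s)\beta_j(s)]=(1-2\delta)^2\,\mathbb E_0[y_i\chi_s(\pi_i)\,y_j\chi_s(\pi_j)]=0 .$$
It follows that $\mathbb E_0(\sum_i\beta_i(s))^2=V_s$. By Markov's inequality, except with probability at most $200V_s$ under $\mathcal P_0$, we have both
$$\Big|\sum_i\beta_i(s)\Big|\le0.1\qquad\text{and}\qquad\sum_i\beta_i(s)^2\le0.01 .$$
Since $\ln(1+x)\ge x-x^2$ for $|x|\le0.1$, these imply $L_s\ge e^{-0.11}\ge0.8$. The total variation distance between the distributions of the leaf under $\mathcal P_0$ and $\mathcal P_s$ is therefore
$$\mathbb E_0\max(0,1-L_s)\le0.2+200V_s .$$

Under $\mathcal P_0$ the output is independent of $s$. By Property 1, it is accurate for a uniform $s$ with probability at most $10^4\Lambda2^{-N}=o(1)$. Consequently
$$\frac12\le o(1)+0.2+200\cdot2^{-N}\sum_sV_s .$$
Together with (3), this gives $T\ge2^{N-2b/t}/(1000\Lambda)$. The theorem follows from (1). $\blacksquare$

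### Learning from Statistical Queries

The next bound places no limit on the size of a network or the number of its updates. It assumes instead that population averages are known only approximately.

**Theorem 3.** *A successful statistical query learner satisfies $Q/\tau^2\ge2^{k\log k-O(k\log\log k)}$.*

*Proof.* For a query $\omega$, let $h(\pi)=(\omega(\pi,1)-\omega(\pi,-1))/2$. By (2), the expectations of $\omega$ under $\mathcal P_s$ and $\mathcal P_0$ differ by $(1-2\delta)\mathbb E[h\chi_s]$. By Lemma 4, $\mathbb E_0\omega$ is a legal answer for all but at most $\Lambda/\tau^2$ secrets. The adversary gives this answer whenever it is legal, and the exact answer otherwise.

Fix the seed, and consider the run in which every answer is $\mathbb E_0\omega$. It is the actual run for all but at most $Q\Lambda/\tau^2$ secrets. Its output is accurate for at most $10^4\Lambda$ secrets. Averaging over seeds gives $2^{N-1}\le\Lambda(Q/\tau^2+10^4)$, and (1) completes the proof. $\blacksquare$

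### Learning in One Pass

We use the following form of a theorem of Garg, Raz, and Tal (2018). A column $s$ of a $\pm1$ matrix is chosen uniformly. A one-pass branching program receives independent uniform row indices, each with its entry in column $s$, and must output $s$.

Let $\kappa\ge\kappa'$ be sufficiently large. Suppose that every submatrix with at least a $2^{-\kappa}$ fraction of the rows and at least a $2^{-\kappa'}$ fraction of the columns has average entry at most $2^{-\kappa'}$ in absolute value. Then, for an absolute constant $c_0>0$, a program with at most $c_0\kappa\kappa'$ bits of memory and at most $2^{c_0\kappa'}$ samples finds $s$ with probability at most $2^{-c_0\kappa'}$.

**Theorem 4.** *A successful one-pass learner has $S=\Omega(nk/\log^2k)$ or $T\ge k^{\Omega(k)}$.*

*Proof.* Take the matrix $(-1)^{\langle u,f_s\rangle}$, with $\kappa'=\lfloor N/8\rfloor$ and $\kappa=t\kappa'$. Consider a set of rows of density at least $2^{-\kappa}$. By Lemma 4, the squares of the column averages over these rows sum to at most $\Lambda2^{2\kappa'}$. By Cauchy–Schwarz, on any set of at least $2^{N-\kappa'}$ columns the squared average entry is at most $\Lambda2^{3\kappa'-N}\le2^{-2\kappa'}$. So the cited theorem applies.

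We simulate the learner. On receiving $u$ and $\langle u,f_s\rangle$, we do one of the following:

- With probability $\Pr[\neg\gamma]/3$, draw a trace conditioned on $\neg\gamma$.
- With probability $2^M\Pr[\gamma\text{ and }v=u]/3\le2/3$, draw a trace conditioned on $\gamma$ and $v=u$.
- Otherwise, skip the sample.

Every trace $\pi$ is produced with probability exactly $\mathcal D(\pi)/3$. We know its label by Theorem 1, so we can add noise and pass an exact example to the learner. By Markov's inequality, $30T$ samples yield $T$ examples with probability at least $0.9$.

Finally, we guess uniformly among the secrets for which the learner's output is accurate. By Property 1, this finds $s$ with probability at least $0.4/(10^4\Lambda)=2^{-O(k)}$, which exceeds $2^{-c_0\kappa'}$. Fixing the coins gives a branching program that does at least as well, with $S+O(\log (T+1))$ bits of memory.

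Hence either $30T>2^{c_0\kappa'}$ or $S=\Omega(tN^2)$. By (1), these are the stated alternatives. $\blacksquare$

## Result Analysis

**Tightness.** Simple learners match the lower bounds.

**Proposition 1.** *Each of the following suffices to reach accuracy $0.99$ on $\Phi_k$ with probability $0.99$:*

1. *$b=1$ and $T=2^{k\log k+O(k)}$;*
2. *$Q=2^{k\log k+O(k)}$ statistical queries of constant tolerance;*
3. *$T=O(k\log k)$, with $b=O(n)$, or in one pass with $S=O(nk\log k)$.*

*Proof.* We use the standard counting argument for circuits. Number the non-atomic sub-formulae of a formula of cost $j$ in any of $j!$ ways. List the operator and operands of each, and name the root. The list determines both the formula and the numbering, and there are at most $j(4(j+7)^2)^j$ lists. Dividing by $j!$ and summing gives $|\Phi_k|\le2^{k\log k+O(k)}$.

A formula of accuracy $a$ agrees with a noisy label with probability $\delta+(1-2\delta)a$. It suffices to estimate this probability for every formula within $(1-2\delta)/200$ and to output the best formula. One statistical query per formula does so, which gives item 2.

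By Hoeffding's inequality and a union bound, $O(k\log k)$ examples per estimate also suffice. For item 1, use fresh examples for each formula and ask only whether it agrees with the label. For item 3, read and store a single set of examples. $\blacksquare$

The leading constant in the exponents of Theorems 2 and 3 is therefore optimal. The threshold for $b$ in Theorem 2 and the memory bound in Theorem 4 are optimal up to a factor $O(\log^3k)$.

**Consequences for `GLTLf`.** Let $k_g$ be the number of non-atomic coordinates of the network, and $\theta_{ik}$ the number of candidates that its interpreter tests.

**Corollary 1.** *Suppose `GLTLf` trains for $E$ epochs and computes the gradient on each trace as a vector of $W$-bit numbers. If $EWk_g^2+\theta_{ik}=o(n/\log^3n)$, then it needs $k^{(1-o(1))k}$ traces to succeed.*

*Proof.* The network has $O(k_g^2)$ parameters, so an epoch extracts $O(Wk_g^2)$ bits from each example. The regularizers do not use the data. Testing a candidate extracts one more bit per example. Apply Theorem 2. $\blacksquare$

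If $k_g=O(k)$ and $E,W,\theta_{ik}$ are constant, the corollary holds for every $c>2$. For any fixed polynomial bounds in $k$ on all four, it holds for sufficiently large $c$. The proof is unaffected by the per-trace loss, the activation, the optimizer, the batch size, reshuffling, or the way candidates are derived from the parameters.

**The role of until.** A formula in $\Phi_k$ without $\mathsf U$ depends only on the first $k+1$ states. Such formulae can be learned from $O(k\log k)$ examples with $b=O(k)$, or with $S=O(k^2\log k)$. They can also be learned with $Q/\tau^2=2^{O(k)}$, by querying the label times the indicator of each possible prefix. All three lower bounds therefore depend on $\mathsf U$.

**Scope.** The bounds are asymptotic and worst-case over targets. They do not contradict the experiments of Luo et al., which use random targets, balanced classes, and traces of at most 20 states. At that length a gradient has more bits than a trace. Our cost also counts shared sub-formulae once, as their network does, and the syntax trees of our targets may be much larger.

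## Conclusions and Future Work

Every formula of cost $k$ has an exact GNN representation with $O(k^2)$ parameters. Yet on random traces of length up to $n=\lceil k^c\rceil$, with $c>1$, a learner that extracts $o(n/\log^3 n)$ bits per trace cannot improve the exponent of enumeration for all such formulae. A general guarantee for gradient-based learning would therefore need the product of epochs, parameters and precision to grow almost linearly with the trace length.

It remains open to remove the factor $\log^3 n$, and to determine the corresponding exponents when formulae are measured by the size of their syntax trees.
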